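# Minimax rates of adaptation over parametric families of symmetric linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beran (2007) studied $k$-parameter families of symmetric linear estimators whose matrices and first derivatives are bounded in operator norm. For i.i.d. errors with four moments and bounded signal-to-noise ratio, he showed that minimizing estimated risk asymptotically attains the best risk in the family. We find how fast any estimator can do so, in the worst case over such families. With $k$ fixed, $p$ regressors, $n$ observations and a bounded error moment of order $q\ge4$, the minimax regret has exact order $p^{\gamma-1}+(n-p+1)^{-1}$, where
$$\gamma=\max\left\{\min\left(\frac{k}{k+q},\frac2q\right),\ \frac{2k+4-q}{q(k+1)}\right\}.$$
For $q=4$ and $n\ge2p$, this is $p^{-3/4}$, $p^{-2/3}$, $p^{-4/7}$ when $k=1,2,3$, and $p^{-1/2}$ when $k\ge4$. For $n\ge 2p$, selecting a single member of the family loses a power of $p$ in the worst case, unless $k=q=4$. We also find the minimax exponent for normal errors of known variance that are only $m$-wise independent.

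*MSC:* Primary 62G08; secondary 62C20

*Keywords:* Minimax regret; Estimated risk; Aggregation; Heavy tails; Limited independence

## 1. Introduction

Let the $n\times1$ data vector follow the linear model
$$y=\eta+\sigma e,\qquad \eta=X\beta, \tag{1.1}$$
where $X$ is a known $n\times p$ matrix of rank $p$. The errors $e_i$ are uncorrelated, with mean zero and variance one. When they are also i.i.d. with finite fourth moment, Beran (2007) calls (1.1) the *strong Gauss–Markov model*.

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\rho$ for the operator norm. An estimator $\hat\eta$ has risk $R(\hat\eta)=p^{-1}E|\hat\eta-\eta|^2$. Put $U=X(X'X)^{-1/2}$, $\xi=U'\eta$ and $z=U'y$. A family of symmetric $p\times p$ matrices $S(t)$, $t\in[0,1]^k$, defines candidate estimators $\hat\eta(t)=US(t)z$, with risks
$$r(t)=p^{-1}\big[\sigma^2|S(t)|^2+|(I_p-S(t))\xi|^2\big]. \tag{1.2}$$
The *regret* of an arbitrary estimator is
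$$D(\hat\eta)=\sigma^{-2}\big[R(\hat\eta)-\min_t r(t)\big].$$
A *selector* is an estimator $\hat\eta(\hat t)$ in which $\hat t$ depends on the data.

Beran proved that the selector based on Mallows' (1973) criterion has regret tending to zero as $p\to\infty$. He assumed the strong Gauss–Markov model, a consistent variance estimator, and bounds on $p^{-1}|\eta|^2$, $\rho[S(t)]$ and $\rho[\partial S(t)/\partial t_i]$. He gave no rate.

Two families determine the best rate that these assumptions allow. Fix a smooth function $\phi:\mathbb R^k\to[0,1]$ with maximum one and support in the open unit cube. For any $M\ge1$, rescaled translates of $\phi$ give functions $\phi_1,\dots,\phi_M$ with disjoint supports in that cube, maximum one, and partial derivatives $O(M^{1/k})$. Let
$$0<\delta\le c_0M^{-1/k}. \tag{1.3}$$

**Example 1.** *Perturbed uniform shrinkage.* For symmetric matrices $B_j$ with $\rho(B_j)\le1$, let
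$$S(t)=\tfrac12I_p+\delta\sum_{j=1}^M\phi_j(t)B_j .$$
When the $B_j$ project onto blocks of coordinates, $t$ chooses one block that is shrunk a little less than the others.

**Example 2.** *Shrinkage toward a moving line.* Let $f_1,\dots,f_p$ be the standard basis and let $M\le p-2$. Define the unit vector
$$\theta(t)=\cos\Big(\frac\pi2\sum_{j=1}^M\phi_j(t)\Big)f_{p-1}+\sum_{j=1}^M\sin\Big(\frac\pi2\phi_j(t)\Big)f_j .$$
Let $P(t)$ be the orthogonal projection onto the line spanned by $f_p+\delta\theta(t)$, and put $S(t)=\frac12[I_p+P(t)]$.

We fix $c_0=c_0(k)\le1/2$ so small that $\rho[\partial S(t)/\partial t_i]\le1$ in both examples. All eigenvalues of $S(t)$ lie in $[0,1]$.

The paper answers three questions:

- What is the smallest regret that any estimator can guarantee?
- What regret can Beran's estimator, or any other selector, guarantee?
- How much independence among the errors is needed?

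The closest upper bounds in the literature assume light tails. Kneip (1994) treated ordered smoothers, for which Bellec and Yang (2020) obtained regret $O(1/p)$ under normal errors of known variance. For such errors, Bellec's (2018) theorem on aggregating affine estimators, applied to a grid, gives regret $O(p^{-1}\log p)$ for all the families considered here. Peng (2026) found the minimax rates of convex aggregation under sub-Gaussian errors.

Under finitely many moments, Li (1987) and Baraud (2000) gave guarantees for selection from discrete families. Peng (2025) bounded the regret of Mallows averaging of $M$ projections by $O((M/n)^{1/2})$ under four moments. These results do not give the minimax rate for Beran's class.

Heavy tails are known to slow the aggregation of fixed functions (Audibert, 2009) and least squares estimation (Han and Wellner, 2019). Mitchell and van de Geer (2008) used single-spike candidates and Pareto errors in a lower bound for least squares selection. Example 2 places such spikes inside a smooth family of linear estimators, and the resulting bound holds for every estimator. The $p^{-1/2}$ barrier for selectors is also familiar when the candidates are fixed functions (Juditsky et al., 2008).

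## 2. Rates of adaptation

Fix an integer $k\ge1$ and real numbers $q\ge4$, $L\ge1$, $a\ge4$ and $\kappa\ge E|N(0,1)|^q$. The assumptions are as follows.

A1. $S$ is continuously differentiable on $[0,1]^k$, with $\rho[S(t)]\le L$ and $\rho[\partial S(t)/\partial t_i]\le L$.

A2. The errors are i.i.d. and $E|e_i|^q\le\kappa$.

A3. $p^{-1}|\eta|^2\le a\sigma^2$.

Throughout, $c$ and $C$ denote positive constants that depend only on the fixed quantities, and $p$ exceeds such a constant. The minimax regret is
$$\mathcal D_{n,p}=\sup_{X,S}\ \inf_{\hat\eta}\ \sup D(\hat\eta).$$
The outer supremum is over designs and families satisfying A1. The inner one is over error laws and pairs $(\eta,\sigma)$ satisfying A2 and A3.

For $n>p$, let $\hat\sigma^2=(n-p)^{-1}|y-UU'y|^2$. The estimated risk attached to a matrix $S$ is
$$\hat r[S]=p^{-1}\big[|z-Sz|^2+\hat\sigma^2(2\operatorname{tr}S-p)\big].$$
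Beran's estimator $\hat\eta_{\rm B}$ is the selector that minimizes $\hat r[S(t)]$.

Our upper bounds use the $Q$-aggregate of Rigollet (2012), Dai et al. (2014) and Bellec (2018). Choose the integer $J$ with $p\le2^J<2p$. Let $G$ be the set of centers of the dyadic subcubes of $[0,1]^k$ of side $2^{-J}$. For a probability vector $\pi$ on $G$, put $S_\pi=\sum_t\pi_tS(t)$. Define $\hat\eta_{\rm Q}=US_{\hat\pi}z$, where $\hat\pi$ minimizes
$$Q(\pi)=\frac p2\Big(\hat r[S_\pi]+\sum_{t\in G}\pi_t\,\hat r[S(t)]\Big).$$
This estimator does not use $q$, $L$, $a$ or $\kappa$.

**Theorem 1.** *Let*
$$\gamma=\max\left\{\min\left(\frac{k}{k+q},\frac2q\right),\ \frac{2k+4-q}{q(k+1)}\right\}. \tag{2.1}$$
*Under A1 to A3, for all $n\ge p$,*
$$c\Big(p^{\gamma-1}+\frac1{n-p+1}\Big)\le\mathcal D_{n,p}\le C\Big(p^{\gamma-1}+\frac1{n-p+1}\Big). \tag{2.2}$$
*The upper bound is attained by $\hat\eta_{\rm Q}$ if $n>p$ and by least squares if $n=p$.*

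*The lower bound $cp^{\gamma-1}$ holds even when $\sigma$ and the error law are known. For a suitable law that does not depend on $p$, it holds after division by $(\log p)^3$.*

Note that $0<\gamma\le2/q$. Hence no finite number of moments restores the normal-theory bound $p^{-1}\log p$.

**Theorem 2.** *Let $\psi_p=p^{-1/2+(1/q-1/k)_+}$ and $n\ge2p$.*

(a) *Under A1 to A3, let $V(t)$ be either the loss $p^{-1}|\hat\eta(t)-\eta|^2$ or the estimated risk $\hat r[S(t)]$. If $k\ne q$, then*
$$E\sup_t|V(t)-r(t)|\le C\sigma^2\psi_p,\qquad D(\hat\eta_{\rm B})\le C\psi_p .$$
*If $k=q$, both bounds hold with an extra factor $\log p$.*

(b) *There are a design, a family satisfying A1 and an error law satisfying A2 for which every selector has worst-case regret at least $c\psi_p$ over A3. This holds even when $\sigma$ and the law are known.*

Beran's estimator therefore has the best exponent among selectors. Comparison with (2.1) shows that it has the best exponent among all estimators only when $k=q=4$.

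**Theorem 3.** *Fix an integer $m\ge2$ and put $s=\lfloor m/4\rfloor$. Let $\sigma$ be known. Replace A2 by the assumption that the errors are standard normal and that any $m$ of them are independent. If $k\ne2s$, the minimax regret has exact order*
$$p^{-\min\{2s/(2s+k),\ s/k\}},$$
*uniformly in $n\ge p$. If $k=2s$, it lies between $cp^{-1/2}$ and $Cp^{-1/2}\log p$.*

In this model, adaptation over all families satisfying A1 is possible exactly when $m\ge4$. The exponent improves only when $m$ reaches a multiple of four.

## 3. Case study: four moments

### 3.1. The rates

Take $q=4$, as Beran does, and $n\ge2p$. A star marks a rate that is determined only to within a factor $\log p$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|
| Best estimator | $p^{-3/4}$ | $p^{-2/3}$ | $p^{-4/7}$ | $p^{-1/2}$ | $p^{-1/2}$ |
| Best selector, and $\hat\eta_{\rm B}$ | $p^{-1/2}$ | $p^{-1/2}$ | $p^{-1/2}$ | $p^{-1/2}$ (∗) | $p^{-1/4-1/k}$ |
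| Best estimator in Theorem 3, $m=4$ | $p^{-2/3}$ | $p^{-1/2}$ (∗) | $p^{-1/3}$ | $p^{-1/4}$ | $p^{-1/k}$ |

### 3.2. Discussion

The lower bounds draw the random part of the signal from the error law itself. A large observation is then as likely to be signal as noise, so no robust device helps. The oracle knows the signal and can exploit its largest coordinate.

In Example 2, the largest of $M$ coordinates has size $M^{1/4}$. Near a signal of length $p^{1/2}$, the line can move a distance $p^{1/2}M^{-1/k}$. It reaches the spike when $M\le p^{2k/(k+4)}$, and the oracle then gains $M^{1/2}/p$. The restriction $M\le p$ stops this gain from growing beyond $k=4$.

In Example 1, one of $M$ blocks contains a squared coordinate of size $p^{1/2}$. Shrinking that block less gains about $(\delta p^{1/2}-\delta^2p/M)/p$. For $k=1$, the choice $M\approx1/\delta\approx p^{1/4}$ gives $p^{-3/4}$, which exceeds the gain $p^{-4/5}$ of Example 2.

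These are worst-case statements over A1. Particular families, such as running means, may permit smaller regret. We have not removed the logarithmic gaps at $k=q$ in Theorem 2 and at $k=2s$ in Theorem 3.

## 4. Proofs

Except in the last step of Section 4.2, scale so that $\sigma=1$. Put $w=U'e$, so that $z=\xi+w$. The leverages $h_i=(UU')_{ii}$ lie in $[0,1]$ and sum to $p$. Write $\|\cdot\|_\nu$ for the $L_\nu$ norm. Constants may also depend on $K$, $\nu$ and $\epsilon$ where these appear.

The grid $G$ has at most $p^{2k}$ points. For $0\le j\le J$, the dyadic cubes of side $2^{-j}$ divide it into $2^{jk}$ *cells of level $j$*. Given a function $d\ge0$ on $G$, fix in each cell a point that minimizes $d$. Let $t^{(j)}$ be this point for the level $j$ cell containing $t$. Thus $d(t^{(j)})\le d(t)$ and $t^{(J)}=t$. We read $0/0$ as $0$.

Propositions 1 to 4 serve the upper bounds, and Proposition 5 the lower bounds.

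**Proposition 1.** *Let $\nu\ge2$, $\nu>k$, $\Lambda\ge1$ and $\epsilon>0$. Suppose that $\|Y(t)\|_\nu\le Kd(t)$ and $\|Y(t)-Y(\tilde t)\|_\nu\le K\Lambda|t-\tilde t|$ on $G$. Then*
$$E\max_G\{Y(t)-\epsilon d(t)^2\}\le C\Lambda^{2k/(k+\nu)}.$$

*Proof.* Let $l\le J$ be the largest integer with $2^l\le\Lambda^{\nu/(k+\nu)}$. Then
$$Y(t)-\epsilon d(t)^2\le\frac{Y(t^{(l)})^2}{4\epsilon\, d(t^{(l)})^2}+\sum_{j=l}^{J-1}|Y(t^{(j+1)})-Y(t^{(j)})| .$$
A maximum of $M$ variables has $L_\nu$ norm at most $M^{1/\nu}$ times the largest of their norms. So the first term has expected maximum at most $C2^{2lk/\nu}$. The sum is empty if $l=J$, and otherwise contributes at most $C\Lambda2^{-l(1-k/\nu)}$. Both bounds have the required order. □

**Proposition 2.** *Let $0<\alpha\le1$, $p\ge\exp(2/\alpha)$ and $M\le p^{2k}$. For $j\le M$, let $Y_j$ be a sum of independent centered variables bounded in absolute value by $\tau_j$, with $\operatorname{Var}Y_j\le p^{-\alpha}\tau_j^2$. Put $W=\max_j|Y_j|/\tau_j$ and $C_1=(4k+6)/\alpha$. Then $E(W-C_1)_+^2\le4p^{-3}$.*

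*Proof.* For $x\ge1$, Bennett's (1962) inequality gives
$$\mathrm P(|Y_j|\ge x\tau_j)\le2\Big(\frac{\exp(1)\operatorname{Var}Y_j}{x\tau_j^2}\Big)^x\le2p^{-\alpha x/2}.$$
Hence $\mathrm P(W\ge C_1+x)\le2p^{-3}\exp(-x)$ for $x\ge0$. Integrate against $2x\,dx$. □

For $\Omega\subset\{1,\dots,n\}$, let $e_\Omega$ agree with $e$ on $\Omega$ and vanish elsewhere. Put $w_\Omega=U'e_\Omega$. Under A2, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\|g'w_\Omega\|_q\le C|g|\qquad\text{for every fixed }g\in\mathbb R^p. \tag{4.1}$$

**Proposition 3.** *Under A2, any unit vectors $g_1,\dots,g_M$ with $M\le p^{2k}$ satisfy*
$$E\max_j(g_j'w_\Omega)^2\le C\min(M,p)^{2/q}.$$

*Proof.* The bound $CM^{2/q}$ follows from (4.1). For the other bound, put $T=p^{1/q}$. Write $e_i=e_i^-+e_i^+$, where $e_i^-$ and $e_i^+$ are the centered versions of $e_i1\{|e_i|\le T\}$ and $e_i1\{|e_i|>T\}$. Then
$$E\max_j(g_j'U'e_\Omega^+)^2\le E|U'e_\Omega^+|^2\le p\kappa T^{2-q}=\kappa T^2 .$$
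Each $g_j'U'e_\Omega^-$ has variance at most one and summands bounded by $2T$. Apply Proposition 2 with $\alpha=2/q$. □

For a symmetric $p\times p$ matrix $B$, define
$$H_B=\sum_{i=1}^n(UBU')_{ii}\,\zeta_i,\qquad\zeta_i=e_i^2-1 .$$

**Proposition 4.** *Assume A2 and let $\epsilon>0$. Suppose that $\rho[B(t)]\le K$ and $\rho[B(t)-B(\tilde t)]\le K\max_i|t_i-\tilde t_i|$. Then*
$$E\max_G\{H_{B(t)}-\epsilon|B(t)|^2\}\le Cp^\gamma .$$

*Proof.* Let $b(t)$ be the diagonal of $UB(t)U'$, and choose the points $t^{(j)}$ using $d(t)=|b(t)|$. Then
$$|b(t)|\le|B(t)|,\qquad|b_i(t)|\le Kh_i,\qquad|b_i(t)-b_i(t^{(j)})|\le Kh_i2^{-j}.$$
Put $\nu=q/2$ and $x=p^\gamma$. Let $C_1$ be the constant of Proposition 2 for $\alpha=\gamma/2$, and define
$$\tau(t)=x+\frac{\epsilon}{2C_1}|b(t)|^2,\qquad\omega_i=\max_{t\in G}\frac{|b_i(t)|^\nu}{\tau(t)^{\nu-1}} .$$
We first prove that
$$\sum_i\omega_i\le Cx. \tag{4.2}$$

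Let $l$ be the largest integer with $2^l\le p^{1/\nu}/x$. Since $0<\gamma\le1/\nu$, we have $0\le l\le J$. For all $i$ and $t$,
$$|b_i(t)|^\nu\le C\sum_{j=0}^l2^{-j(\nu-2)}b_i(t^{(j)})^2+C2^{-l\nu}h_i . \tag{4.3}$$
To see this, suppose that $|b_i(t)|>2K2^{-j}$ for some $0\le j\le l$, and take the least such $j$. Then $|b_i(t)|\le4K2^{-j}$ and $|b_i(t)|\le2|b_i(t^{(j)})|$, which gives (4.3). If there is no such $j$, use $|b_i(t)|\le2K2^{-l}$ and $b_i(t)^2\le2b_i(t^{(l)})^2+2K^2h_i4^{-l}$.

Now $\tau(t)^{\nu-1}$ is at least $x^{\nu-1}$, and also at least $cx^{\nu-2}|b(t^{(j)})|^2$. Divide (4.3) by $\tau(t)^{\nu-1}$, bound each maximum over cells by the sum over cells, and sum over $i$. This yields
$$\sum_i\omega_i\le Cx^{2-\nu}\sum_{j=0}^l2^{j(k+2-\nu)}+Cp\,2^{-l\nu}x^{1-\nu}.$$
The last term is at most $Cx$, by the choice of $l$. It remains to bound the sum over $j$ by $Cx^{\nu-1}$. If $\nu\ge k+2$, that sum is $O(\log p)$. Otherwise it is at most $C(p^{1/\nu}/x)^{k+2-\nu}$, and this is at most $Cx^{\nu-1}$ because (2.1) gives $x^{k+1}\ge p^{(k+2-\nu)/\nu}$. Thus (4.2) holds.

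Let $Y(t)$ be the centered sum of the variables $b_i(t)\zeta_i1\{|b_i(t)\zeta_i|\le\tau(t)\}$. The part removed from the $i$th term is at most $\omega_i|\zeta_i|^\nu$ in absolute value. Therefore
$$H_{B(t)}\le Y(t)+\sum_i\omega_i\big(|\zeta_i|^\nu+E|\zeta_i|^\nu\big).$$
The last sum does not depend on $t$ and has mean at most $Cx$.

The summands of $Y(t)$ are bounded by $2\tau(t)$. For large $p$,
$$\operatorname{Var}Y(t)\le C|b(t)|^2\le C\tau(t)\le p^{-\gamma/2}\tau(t)^2 .$$
So Proposition 2 applies to $W=\max_G|Y(t)|/(2\tau(t))$. Since $\tau(t)\le Cp$,
$$Y(t)-\epsilon|b(t)|^2\le2C_1x+Cp\,(W-C_1)_+ .$$
The right side has mean at most $Cx$. □

The lower bounds rest on the classical fact that the posterior mean is linear when signal and noise have the same law (see Akyol et al., 2012).

**Proposition 5.** *Let $X=(I_p,0)'$ and $\rho[S(t)]\le1$. Suppose that $w$ has pairwise independent components with bounded fourth moments and is independent of the last $n-p$ errors. Let $v$ be a copy of $w$, independent of $e$. Fix $\xi_0$ with $|\xi_0|\le p^{1/2}/2$, let $\xi=\xi_0+v$, and put*
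$$\Gamma=\frac p2-E\min_tp\,r(t),\qquad\Gamma^*=E\min_t\Big|S(t)z-\frac{z+\xi_0}2\Big|^2 .$$
*Then $\sup_{|\eta|^2\le4p}pD(\hat\eta)$ is at least $\Gamma-C$ for every estimator, and at least $\Gamma+\Gamma^*-C$ for every selector, whenever the bound in question is positive.*

*Proof.* Since $v$ and $w$ are exchangeable, $E(\xi\mid y)=(z+\xi_0)/2$. Its mean squared error is $E|v-w|^2/4=p/2$. For an estimator $U\hat\xi$, the prior mean of $pD$ is therefore
$$\Gamma+E|\hat\xi-(z+\xi_0)/2|^2 .$$

A general estimator may be replaced by its projection onto $\{U\xi:|\xi|^2\le4p\}$, which does not increase its loss on that set. A selector has $|\hat\xi|\le|z|$. In either case $pD\le C(p+|v|^2)$. The event $|v|^2>2p$ thus contributes at most
$$C\,E\big[(p+|v|^2)1\{|v|^2>2p\}\big]\le3Cp^{-1}\operatorname{Var}|v|^2=O(1)$$
to the prior mean. Outside this event, $|\xi|^2\le4p$. □

### 4.1. Proof of Theorem 1: upper bound

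Least squares has regret at most one, which settles the case $n=p$. Assume $n>p$.

Call a pair $(u(t),B(t))$ *regular* if the vector $p^{-1/2}u(t)$ and the symmetric matrix $B(t)$ are bounded and Lipschitz on $[0,1]^k$ with constant $C$, in the norms $|\cdot|$ and $\rho$ respectively. For such a pair put
$$Z(t)=u(t)'w+w'B(t)w-\operatorname{tr}B(t).$$
Then
$$|Z(t)-Z(\tilde t)|\le C|t-\tilde t|\,(p+|w|^2). \tag{4.4}$$

*Reduction to a maximal inequality.* Let $t_0$ minimize $r$ over $G$. By (1.2), A1 and A3, $p\,r(t_0)\le p\min_tr(t)+C$. Put $\Delta(t)=S(t)-S(t_0)$.

The criterion $Q(\pi)$ is $\frac12|z-S_\pi z|^2$ plus an affine function of $\pi$. Its value at the point mass on $t_0$ therefore exceeds its minimum by at least $\frac12|S_{\hat\pi}z-S(t_0)z|^2$. Expanding the squares gives the basic inequality of Bellec (2018), stated as Lemma 5.1 in the arXiv version of Bellec and Yang (2020):
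$$|S_{\hat\pi}z-\xi|^2-|S(t_0)z-\xi|^2\le\max_G\big\{2w'\Delta z-2\hat\sigma^2\operatorname{tr}\Delta-\tfrac12|\Delta z|^2\big\}.$$
This inequality is deterministic and holds for any value of $\hat\sigma^2$.

Take the regular pair $u=(2\Delta-\frac12\Delta^2)\xi$, $B=2\Delta-\frac14\Delta^2$. The expression in braces equals
$$Z-\tfrac14\big(|\Delta z|^2+|\Delta\xi|^2+|\Delta|^2\big)-2(\hat\sigma^2-1)\operatorname{tr}\Delta .$$
The last term is at most $\frac18|\Delta|^2+8p(\hat\sigma^2-1)^2$ in absolute value. Moreover,
$$|u|\le C|\Delta\xi|,\qquad|B|\le C|\Delta|,\qquad|Bw|\le C(|\Delta z|+|\Delta\xi|).$$
Hence, for a constant $c_1>0$,
$$pD(\hat\eta_{\rm Q})\le C+8pE(\hat\sigma^2-1)^2+E\max_G\big\{Z-c_1(|u|^2+|Bw|^2+|B|^2)\big\}. \tag{4.5}$$
The variance formula for a quadratic form gives $E(\hat\sigma^2-1)^2\le C/(n-p)$.

*Decoupling.* We use the standard device of a random partition. Let $E_\Omega$ average over a uniformly random subset $\Omega$ of $\{1,\dots,n\}$, and put $g_\Omega=2u+4Bw_{\Omega^c}$. Direct calculation gives
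$$Z=E_\Omega(g_\Omega'w_\Omega)+H_B,\qquad E_\Omega|g_\Omega|^2=4|u+Bw|^2+4|B|^2+4H_{B^2}. \tag{4.6}$$
With $\epsilon=c_1/8$, the expression maximized in (4.5) is therefore at most
$$E_\Omega\big\{g_\Omega'w_\Omega-\epsilon|g_\Omega|^2\big\}+\big\{H_{B+4\epsilon B^2}-\tfrac12c_1|B|^2\big\}.$$
Since $|B+4\epsilon B^2|\le C|B|$, Proposition 4 bounds the expected maximum of the second part by $Cp^\gamma$.

For the first part, condition on $\Omega$ and $e_{\Omega^c}$. The function $g_\Omega(t)$ is then nonrandom. It is bounded and Lipschitz with constant $C\Lambda$, where $\Lambda=p^{1/2}+|w_{\Omega^c}|$ satisfies $E\Lambda^2\le4p$. We obtain two bounds on the expected maximum.

First, $g'w_\Omega-\epsilon|g|^2\le(g'w_\Omega)^2/(4\epsilon|g|^2)$, so Proposition 3 gives $Cp^{2/q}$. Second, if $k<q$, then (4.1) and Proposition 1 give
$$CE\Lambda^{2k/(k+q)}\le Cp^{k/(k+q)}.$$
If $k\ge q$, then $2/q\le k/(k+q)$ and the first bound suffices. In all cases the first part contributes at most $Cp^\gamma$. This proves the upper bound in (2.2).

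### 4.2. Proof of Theorem 1: lower bound

Take $X=(I_p,0)'$.

*Error laws.* For a large integer $N$, we use a symmetric law satisfying A2 with
$$\mathrm P(|e_1|\ge A_N)=1/N,\qquad N^{1/q}/\log N\le A_N\le N^{1/q}. \tag{4.7}$$
To obtain $A_N=N^{1/q}$, let $|e_1|=N^{1/q}$ with probability $1/N$. Otherwise let $|e_1|$ be the constant in $(0,1)$ that makes the variance one. Then $E|e_1|^q\le2\le\kappa$.

A single law gives $A_N=N^{1/q}/\log N$ for all large $N$. Take $\vartheta$ uniform on $(0,1)$, and let $|e_1|=\vartheta^{-1/q}/\log(1/\vartheta)$ when $\vartheta\le\vartheta_0$. Complete the law by a constant as before. Again $E|e_1|^q\le2$ if $\vartheta_0$ is small.

*Example 2.* Put $\xi_0=\frac12p^{1/2}f_p$, $\lambda=\frac12\delta p^{1/2}$ and $\mu=E\max_{j\le M}v_j$. Then
$$(I_p-P(t))\xi_0=\frac{\lambda(\delta f_p-\theta(t))}{1+\delta^2},\qquad|(I_p-P(t))\xi_0|^2=\frac{\lambda^2}{1+\delta^2}. \tag{4.8}$$
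By (1.2),
$$p\,r(t)\le\frac{p+3}4+\frac14\Big[|v|^2+2v'(I_p-P(t))\xi_0+\frac{\lambda^2}{1+\delta^2}\Big].$$
Since $\theta(t)$ takes each of the values $f_1,\dots,f_M$,
$$\Gamma\ge\frac{2\lambda\mu-\lambda^2}{4(1+\delta^2)}-\frac34 . \tag{4.9}$$

Use (4.7) with $N=M$. For large $M$,
$$\mu\ge(1-\exp(-1/2))A_M-E|v_1|\ge A_M/3 .$$
Choose $M=\min\{\lfloor p^{kq/(2k+2q)}\rfloor,\ p-2\}$, so that $A_M\le p^{1/2}M^{-1/k}$. Then (1.3) permits $\lambda=c_0A_M/2\le\mu$, and (4.9) gives $\Gamma\ge cA_M^2$. For $A_M=M^{1/q}$ this reads
$$\Gamma\ge c\,p^{\min\{k/(k+q),\,2/q\}}. \tag{4.10}$$

*Example 1.* Put $\xi_0=0$. Evaluating (1.2) at $t=0$ and at the peaks of the $\phi_j$ gives
$$\Gamma\ge E\max_j\big[\delta(v'B_jv-\operatorname{tr}B_j)-\delta^2(|B_j|^2+|B_jv|^2)\big]_+ . \tag{4.11}$$

This example is needed only if $q<2k+4$. Use (4.7) with $N=p$, and write $A=A_p$. Put
$$M=\lceil(p/A^2)^{k/(k+1)}\rceil,\qquad\ell=\lfloor p/M\rfloor,\qquad\delta=\min\{c_0M^{-1/k},\ A^2/(16\ell)\}.$$
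Then $\delta\ge c(A^2/p)^{1/(k+1)}$ and $M\ell\ge p/2$. Both $\ell/p$ and $\ell/A^4$ tend to zero.

Let the $B_j$ project onto disjoint blocks of $\ell$ coordinates, and let $T_j$ be the sum of $v_i^2-1$ over block $j$. The bracket in (4.11) equals $\delta(1-\delta)T_j-2\delta^2\ell$.

For $i$ in block $j$, consider the event that $v_i$ is the only coordinate of the block with absolute value at least $A$, and that the other terms of $T_j$ sum to at least $-A^2/4$. These $\ell$ events are disjoint, and each implies $T_j\ge A^2/2$. By Chebyshev's inequality, each has probability at least
$$p^{-1}(1-\ell/p-C\ell/A^4)\ge1/(2p).$$
The blocks are independent, so $\max_jT_j\ge A^2/2$ with probability at least $1-\exp(-1/4)$. On that event the maximum in (4.11) is at least $\delta A^2/8$. Thus $\Gamma\ge cA^2(A^2/p)^{1/(k+1)}$. For $A=p^{1/q}$ this reads
$$\Gamma\ge c\,p^{(2k+4-q)/(q(k+1))}. \tag{4.12}$$

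Proposition 5, (4.10) and (4.12) give $p\mathcal D_{n,p}\ge cp^\gamma$, with $\sigma$ and the error law known. Under the single law, (4.10) and (4.12) lose at most a factor $(\log p)^3$.

*Unknown variance.* Take normal errors, $S(t)=t_1I_p$ and $\alpha=\frac14(n-p+1)^{-1/2}$. Consider the two priors
$$\sigma^2=1\pm\alpha,\qquad\xi=(1\mp\alpha)^{1/2}v,\qquad v\sim N(0,I_p).$$
Under both, $z$ has law $N(0,2I_p)$ and is independent of the last $n-p$ observations. The two laws of those observations have Kullback–Leibler divergence at most $(n-p)\alpha^2/(1-\alpha)^2\le1/9$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The posterior means $(1\mp\alpha)z/2$ are candidates. So the prior mean of $\sigma^2pD$ is at least $E_\pm|\hat\xi-(1\mp\alpha)z/2|^2$. These two expectations sum to at least
$$\tfrac34\cdot\tfrac12\alpha^2E|z|^2=\tfrac34\alpha^2p .$$
When $|v|^2\le2p$, we have $|\xi|^2\le4p\min(1,\sigma^2)$. The truncation used in Proposition 5 therefore gives $p\mathcal D_{n,p}\ge cp/(n-p+1)-C$. Together with $p\mathcal D_{n,p}\ge cp^\gamma$, this proves (2.2). □

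### 4.3. Proof of Theorem 2

(a) For the loss, $p[V(t)-r(t)]$ is the process $Z$ of the regular pair $(2S(S-I_p)\xi,\ S^2)$. For the estimated risk, it is that of $(2(I_p-S)^2\xi,\ (I_p-S)^2)$, plus a term bounded by $Cp|\hat\sigma^2-1|$. This bound has mean $O(p^{1/2})$ because $n\ge2p$. By (4.4), it suffices to bound $E\max_G|Z|$ for a regular pair.

Use the first identity in (4.6), and chain along $t^{(0)},\dots,t^{(J)}$, with any choice of these points. Proposition 3, applied conditionally on $\Omega$ and $e_{\Omega^c}$, gives
$$E\max_G|g_\Omega'w_\Omega|\le Cp^{1/2}\sum_{j=0}^J2^{-j}\min(2^{jk},p)^{1/q}.$$
The sum is $O(1)$ if $k<q$, $O(\log p)$ if $k=q$, and $O(p^{1/q-1/k})$ if $k>q$.

For $H_B$, symmetrize with independent random signs and condition on $\zeta$. The level $j$ increments are sub-Gaussian with scale $C2^{-j}(\sum_ih_i^2\zeta_i^2)^{1/2}$. Hence
$$E\max_G|H_B|\le C\Big(E\sum_ih_i^2\zeta_i^2\Big)^{1/2}\sum_{j\ge0}2^{-j}(j+1)^{1/2}\le Cp^{1/2}.$$
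This proves the uniform bounds. The regret bound follows, because the loss of $\hat\eta_{\rm B}$ exceeds $\min_tr(t)$ by at most the uniform deviation of the loss plus twice that of the estimated risk.

(b) Suppose that $k>q$. Take Example 2 as in Section 4.2, now with $M=p-2$, $\delta=c_0M^{-1/k}$ and $A_M=M^{1/q}$. We have
$$S(t)z-(z+\xi_0)/2=(P(t)z-\xi_0)/2 .$$
So (4.8) gives $\Gamma^*\ge\lambda^2/[4(1+\delta^2)]$, which cancels the negative term in (4.9). Therefore
$$\Gamma+\Gamma^*\ge\lambda\mu/4-1\ge c\,p^{1/2-1/k+1/q}.$$

Suppose that $k\le q$. Take normal errors and $\xi_0=0$. Let $S(t)$ be the direct sum of $\lfloor p/2\rfloor$ copies of the projection onto $(\cos t_1,\sin t_1)'$, padded with a zero if $p$ is odd. Every projection satisfies $|Sz-z/2|^2=|z|^2/4$, so $\Gamma^*=p/2$. Let $S^0$ and $S^1$ be the values of $S$ at $t_1=0$ and $t_1=1$. Then
$$\Gamma+\Gamma^*=E\max_t[v'S(t)v-\operatorname{tr}S(t)]\ge\tfrac12E|v'(S^1-S^0)v|\ge cp^{1/2}.$$
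The last step is the central limit theorem for $\lfloor p/2\rfloor$ independent centered terms with a fixed nondegenerate law. Proposition 5 completes both cases. □

### 4.4. Proof of Theorem 3

*Upper bound.* For $s=0$, use least squares. For $s\ge1$, use $\hat\eta_{\rm Q}$ with the known variance in place of $\hat\sigma^2$. The derivation of (4.5) needed only uncorrelated errors.

The $2s$th powers of $Z(t)$ and of its increments are polynomials in $e$ of degree at most $4s\le m$. Their means are thus the same as for independent normal errors. For a quadratic polynomial in independent normal variables, the $L_{2s}$ norm is at most $C$ times the $L_2$ norm. Therefore
$$\|Z(t)\|_{2s}\le C(|u(t)|^2+|B(t)|^2)^{1/2},\qquad\|Z(t)-Z(\tilde t)\|_{2s}\le Cp^{1/2}|t-\tilde t| .$$

If $k<2s$, Proposition 1 bounds the last term of (4.5) by $Cp^{k/(k+2s)}$.

If $k\ge2s$, let $l$ be the largest integer with $2^l\le p^{s/k}$. Chain down to level $l$ and then apply (4.4). This gives
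$$E\max_G|Z|\le Cp^{1/2}\sum_{j=0}^l2^{j(k/(2s)-1)}+Cp\,2^{-l}.$$
The right side is $O(p^{1-s/k})$ if $k>2s$, and $O(p^{1/2}\log p)$ if $k=2s$.

*Lower bound.* We use a construction of Alon et al. (1986). For fixed $s$ and all large $N$, there is a random vector $\chi\in\{-1,1\}^N$ that takes $M\le2(2N)^s$ values and any $2s+1$ of whose components are independent fair signs. For $s=0$, it is $\pm(1,\dots,1)'$.

Let $N\le p/2$ and $\ell=\lfloor p/(2N)\rfloor$. In $x\in\mathbb R^p$, mark off $N$ disjoint blocks, each consisting of two halves of length $\ell$. Let $T_i(x)$ be the inner product of the two halves of block $i$. Given $\chi$, let $v$ have density
$$\prod_{i=1}^N\big(1+\chi_i\operatorname{sign}T_i(x)\big)$$
with respect to $N(0,I_p)$.

Expand this product and average over $\chi$. Every surviving nonconstant term involves at least $2s+2$ blocks. Given a set of at most $4s+3$ coordinates, one of those blocks has a half that is disjoint from the set. Negating that half changes the sign of the term, so the term contributes nothing to the marginal density on the set. Hence any $4s+3\ge m$ components of $v$ are independent standard normals. Give $w$ the law of $v$, and append $n-p$ independent normal errors.

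In Example 1, take one matrix $B_\chi$ for each value of $\chi$, defined by $x'B_\chi x=2\sum_i\chi_iT_i(x)$. It has trace zero and operator norm one. For the value of $\chi$ that generated $v$,
$$v'B_\chi v=2\sum_i|T_i(v)| .$$
Each $|T_i(v)|$ has the same law as under $N(0,I_p)$, so its mean is at least $c\ell^{1/2}$. Now (4.11) gives
$$\Gamma\ge c\,\delta(Np)^{1/2}-2p\delta^2 .$$

Let $\delta$ be a small constant multiple of $\min\{N^{-s/k},(N/p)^{1/2}\}$. Then (1.3) holds and $\Gamma\ge c\,\delta(Np)^{1/2}$. If $k<2s$, the choice $N=\lceil p^{k/(k+2s)}\rceil$ gives $\Gamma\ge cp^{k/(k+2s)}$. If $k\ge2s$, the choice $N=\lfloor p/2\rfloor$ gives $\Gamma\ge cp^{1-s/k}$. Apply Proposition 5. □
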